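# Statistical Query Lower Bounds for Plain SGD on Deep Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical query (SQ) lower bounds are the usual explanation for failures of stochastic gradient descent (SGD), but they do not formally apply to it. In this work, we study plain online SGD, with one exact gradient per step, no added noise, and a small inverse-polynomial step size. We prove that SQ lower bounds transfer, with the optimal exponent, to every analytic model whose gradient noise stays non-degenerate when it is trained on random labels. We show that the transfer is false without this condition. We then verify the condition for a class of residual networks of any polynomial width and depth, which gives unconditional exponential lower bounds.

## 1 Introduction

Online SGD trains a model by following the gradient of the loss on one fresh sample at a time. It is observed to fail on targets such as parities and periodic functions (Shalev-Shwartz et al., 2017). The common explanation is that these targets are hard for SQ algorithms, which see the data only through approximate expectations (Kearns, 1998).

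However, SGD is not an SQ algorithm. Existing reductions add noise to the gradient, or round it and use large batches. Whether SQ bounds constrain the unmodified algorithm is an open question, stressed recently by Shoshani and Shamir (2025) and Barzilai and Shamir (2026).

In this paper, we answer this question for small step sizes and Gaussian reference inputs. Suppose that bounded queries see a signal of mean square at most $\kappa^2$. We prove that SGD needs $\kappa^{-2}$ steps, up to a polynomial factor, whenever the model is analytic and its gradient noise is non-degenerate (see **Theorem 1**). The architecture, loss and initialization are otherwise arbitrary. The conditions are needed only along a run on *random labels*, so they do not involve the target.

The main difficulty is that an exact gradient hides nothing. For example, the gradient of a linear first layer has the form $ax^\top$, which displays the direction of the input $x$. A suitable network can store its samples and run Gaussian elimination on them (Abbe and Sandon, 2020). We show that storing samples remains possible for analytic models with small steps (see **Theorem 2**). A diffusion approximation does not help either, since its error is polynomially small while $\kappa$ may be exponentially small.

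Our tool comes from approximation theory for normalizing flows. Kong and Chaudhuri (2021) remove a mismatch $\psi$ between two means of a feature map $\phi$ by stacking residual blocks $\mathbf{Id}+\epsilon\nabla(\psi^\top\phi)$. Each block is invertible and reduces $\|\psi\|^2$ by a fixed fraction. We take $\phi$ to be the stochastic gradient and $\psi$ to be the gap between two runs of SGD, and we pass each sample of one run through such a block. The gap then vanishes geometrically, while the change-of-variables formula shows that the law of the data barely changes. In this way later samples erase the effect of any one sample, and what survives is a statistical query.

In summary, we give a general condition under which plain SGD obeys SQ lower bounds, show that it cannot be dropped, and prove that it holds for a class of wide and deep residual networks (see **Theorem 3**).

## 2 Related Work

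SQ lower bounds are usually proved by showing that the answer to a query hardly depends on the target (Blum et al., 1994; Feldman, 2017). They extend to gradient methods with adversarial errors (Shalev-Shwartz et al., 2017; Shamir, 2018) or added Gaussian noise (Abbe and Sandon, 2020; Shoshani and Shamir, 2025). They also extend to rounded gradients when the batch size exceeds the inverse squared precision by a logarithmic factor (Abbe et al., 2021). None of these results covers exact single-sample gradients.

In the other direction, SGD on specially designed networks can simulate any efficient learner (Abbe and Sandon, 2020; Abbe et al., 2021). Some hypothesis is therefore necessary. **Theorem 2** borrows their idea of storing samples in the weights, and implements it with an analytic loss and small steps.

There are also direct analyses of online SGD, such as that of Ben Arous et al. (2021) for a single direction on the sphere. The closest work is by Barzilai and Shamir (2026), who treat multi-index targets in $\mathbb R^d$. Their general theorem needs a first layer of width at most about $\sqrt d$, and assumes a bound on a gradient condition number along the run. They handle larger widths for two-layer networks with the correlation loss, where neurons do not interact. There they rule out $\exp(d^a)$ steps, $a<1/2$, for a periodic target. Their results allow larger steps and more input distributions than ours. Our results allow general SQ-hard families, interacting neurons, and any polynomial width and depth, and they reach $\exp(\Omega(d))$ steps.

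Our block and its first-order analysis come from Kong and Chaudhuri (2021), who do not consider training. Merging two trajectories by changing the noise of one of them is a known technique for stochastic differential equations (Arnaudon et al., 2006; Hairer et al., 2011). Two related ideas come from privacy: later noise can hide an earlier sample (Feldman et al., 2018), and local privacy reduces learning to statistical queries (Kasiviswanathan et al., 2011). In our setting the only noise is the data.

## 3 Preliminaries

A sample is $z=(x,y)\in\mathbb R^d\times\mathcal Y$. The *reference* distribution is $p_0=\mathcal N(0,I_d)\otimes\nu$, in which labels are independent of inputs. The *targets* form a finite family of distributions $p_f$, and $\operatorname{avg}_f$ is the uniform average over them. We write $\mathbb E_0,\mathbb P_0$ and $\mathbb E_f,\mathbb P_f$ when samples come from $p_0$ and $p_f$.

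Let $B_0\subset B$ be the closed centered balls of radii $2\sqrt d$ and $4\sqrt d$. We have $\mathbb P_0(x\notin B)\le e^{-d}$, and we assume the same of each $p_f$.

**Definition 1 (SQ variance).**
$$\kappa^2=\sup_{|u|\le1}\ \operatorname{avg}_f\big(\mathbb E_fu(z)-\mathbb E_0u(z)\big)^2 .$$

By Chebyshev's inequality, a query of tolerance $\tau$ separates at most a fraction $\kappa^2/\tau^2$ of the targets from $p_0$. Conversely, if every such query separates at most a fraction $\epsilon$, then $\kappa^2\le\tau^2+4\epsilon$.

For Boolean targets $f:\mathbb R^d\to\{\pm1\}$, we let $p_f$ be the law of $(x,f(x))$ with Gaussian $x$, and $\nu$ be uniform on $\{\pm1\}$. Then $\kappa^2$ is at most the operator norm of $\operatorname{avg}_f f\otimes f$ on Gaussian $L^2$. There are two standard examples (see Section A.8).

- For the parities $\prod_{i\in S}\operatorname{sign}x_i$ with $|S|=k$, we have $\kappa^2\le\binom dk^{-1}$.
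- For the periodic functions $\operatorname{sign}\sin(w^\top x)$ with $w\in\{\pm1\}^d$, we have $\kappa^2=O(e^{-d/16})$.

Next, let $\phi(\theta,z)\in\mathbb R^P$ be the gradient of the loss in $\theta\in\mathbb R^P$. Plain SGD starts from a point $\theta_0$ that does not depend on the target, and uses independent samples $z_t$:
$$\theta_{t+1}=\theta_t-\eta\,\phi(\theta_t,z_t).\tag{1}$$
Let $J=\partial\phi/\partial x\in\mathbb R^{P\times d}$.

**Definition 2 (Regular parameters).** A point $\theta^\circ\in\mathbb R^P$ is *$L$-regular* if the following hold.

- **(C1)** For each $y$, $\phi$ extends holomorphically to the complex $(\theta,x)$ with $\|\theta-\theta^\circ\|<1/L$ and $\operatorname{dist}(x,B)<1/L$. There, $\phi$ and its first two derivatives have operator norm at most $L$.
- **(C2)** $\mathbb E_0\big[1_{B_0}(x)\,J(\theta^\circ,z)J(\theta^\circ,z)^\top\big]\succeq I/L$.

Condition (C1) is quantitative analyticity, and (C2) says that the data can move the parameters in every direction. By the Gaussian Poincaré inequality on $B_0$, (C2) holds if the within-label covariance of $\phi$, conditioned on $x\in B_0$, is at least $2I/L$.

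**Problem Statement.** *Let $A_f\subset\mathbb R^P$ be a Borel set of parameters that count as success for the target $f$. Suppose SGD on $p_0$ is unlikely to come near $A_f$. Must SGD on $p_f$ then take about $\kappa^{-2}$ steps to reach $A_f$?*

We answer this for general models in Section 4, and for a concrete class of deep networks in Section 5.

## 4 A Bound with Non-Degenerate Gradient Noise

In this section, we show that the answer is yes when the reference run stays regular. Fix $L\ge\max(d,P,100)$, a step size $\eta\le L^{-25}$, and a closed set $\Omega$ of $L$-regular points. Put
$$r=L^{-4},\qquad n+1=\lfloor L^{-5}/\eta\rfloor,\qquad \rho=\sqrt\eta\,L^{-9}.$$

The lemmas concern the *truncated* chain, which uses $\tilde\phi=1_B(x)\phi$ in (1). Its transition operators under $p_0$ and $p_f$ are $K_0$ and $K_f$. If it starts within $5r$ of $\Omega$, each of its next $n+1$ steps has length at most $\eta L$, so together they move it by at most $r$.

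We first define the block that pulls a run at $\theta+\psi$ toward a run at $\theta$. We allow complex $\psi$, and transposes are never conjugated.

**Definition 3.** Fix a smooth $\omega:\mathbb R^d\to[0,1]$ that equals $1$ on $B_0$, is supported in the interior of $B$, and has $\|\nabla\omega\|\le1$. Let $g(x)=\psi^\top\phi(\theta,x,y)$. The block is $\mathbf{Id}+R$, where
$$R=L^8\omega\nabla g=L^8\omega J^\top\psi .$$
The new gap and the likelihood ratio are
$$\psi^+=\psi-\eta1_B(x)\big[\phi(\theta+\psi,x+R(x),y)-\phi(\theta,x,y)\big],$$
$$\lambda=\exp\big(-x^\top R-\tfrac12R^\top R\big)\det(I+DR).$$

One block reduces the squared gap by a fixed fraction, at a small cost in likelihood.

**Lemma 1.** *Let $\theta$ be real and within $6r$ of $\Omega$, and let $\|\psi\|\le2\rho$. Then:*

*(a) $\|\psi^+\|\le(1+2\eta L)\|\psi\|$ and $\mathbb E_0\|\psi^+\|^2\le(1-\eta L^7/4)\|\psi\|^2$.*

*(b) If $\psi$ is real, then $\mathbf{Id}+R$ is invertible and maps $B$ onto $B$. Moreover, $\lambda>0$ and $\mathbb E_0[\lambda\,u(x+R(x),y)]=\mathbb E_0u$ for all bounded $u$.*

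*(c) $\mathbb E_0\lambda=1$ and $\mathbb E_0|\lambda|^2\le1+64L^{20}\|\psi\|^2$.*

We now stack $n$ blocks. Run the reference chain $\theta_t$, set $\psi_0=v$ and $\psi_{t+1}=\psi_t^+$, and let $\Lambda(v)$ be the product of the likelihood ratios.

We also need *forked* runs. These are two chains $\theta_t,\hat\theta_t$ that share their start and their first $j$ samples, and then continue independently. Each branch has its own gap, and $\Lambda$ has one factor for each of the $2n-j$ samples.

**Lemma 2.** *Consider a single or forked run of $n$ steps that starts within $5r$ of $\Omega$. Then $\Lambda(v)$ is holomorphic and uniformly bounded on $\|v\|<\rho$. On each branch, $\|\psi_t\|\le2\|v\|$ and*
$$\mathbb E_0\Lambda=1,\qquad \mathbb E_0|\Lambda-1|^2\le\|v\|^2/\rho^2,\qquad \mathbb E_0\big[|\Lambda|\,\|\psi_n\|\big]\le e^{-2L}\|v\| .$$
*For real $v$, the process $\theta_t+\psi_t$ weighted by $\Lambda$ is a reference run of the same kind started at $\theta_0+v$.*

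Thus an expectation taken $n$ steps ahead is, up to an exponentially small error, a bounded holomorphic function of the current parameter on a ball of radius $\rho$. One step is much shorter than $\rho$. Cauchy's formula then expresses the effect of that step through bounded statistical queries.

Summing these effects directly would cost $\kappa$ per step. To obtain $\kappa^2$, we use the quadratic functional
$$QV=\frac1{n+1}\sum_{j=0}^nK_0^j\big[(K_0^{n-j}V)^2\big].$$
Equivalently, $QV(\theta)=\mathbb E_0[V(\theta_n)V(\hat\theta_n)]$ for a run from $\theta$ forked at a uniform time $j\in\{0,\dots,n\}$.

**Lemma 3.** *There are continuous functions $e_f\ge0$, defined within $3r$ of $\Omega$, such that on this set every $\eta^{-1}$-Lipschitz $V:\mathbb R^P\to[0,1]$ satisfies*
$$K_fQV\ge QK_0V-e_f .\tag{2}$$
*In addition, for every $\theta^\circ\in\Omega$,*
$$\operatorname{avg}_f\sup_{\|\theta-\theta^\circ\|\le3r}e_f(\theta)\le128L^{17}\kappa^2+e^{-L}.\tag{3}$$

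Applying this to the probability of avoiding $A_f$ gives the main theorem. It concerns the original iteration (1), without truncation.

**Theorem 1.** *Let $L\ge\max(d,P,100)$ and $\eta\le L^{-25}$, and let $\Omega$ be a closed set of $L$-regular points. For every $T\ge1$,*
$$\begin{aligned}\operatorname{avg}_f\mathbb P_f(\exists t\le T:\theta_t\in A_f)\le{}&4\operatorname{avg}_f\mathbb P_0\big(\exists t\le T:\ \theta_t\notin\Omega\ \text{ or }\operatorname{dist}(\theta_t,A_f)\le L^{-3}\big)\\&+T\big(L^{19}\kappa^2+21e^{-d}\big).\end{aligned}$$

The proof is in Section A.4. The allowed step size depends on neither $T$ nor $\kappa$, so one inverse-polynomial step size covers exponentially long runs.

The power of $\kappa$ cannot be raised. Take $P=1$, $\phi=-x_1$, and a single Gaussian target whose first coordinate has a small mean $\epsilon$. Then $\kappa=\Theta(\epsilon)$, and SGD is a random walk whose drift overtakes its fluctuations after $O(\epsilon^{-2})$ steps.

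The next theorem shows that (C2) cannot be removed.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\eta=d^{-c}$ for any constant $c\ge10$, and let $T=\lceil d^3/\eta\rceil$. There are a loss with $P\le d^2$ that satisfies (C1) everywhere with $L=d^C$, a start $\theta_0$, a family of parities with $\kappa^2\le2^{-\lfloor d/2\rfloor}$, and sets $A_f$ such that, uniformly in $f$ as $d\to\infty$,*
$$\mathbb P_f(\theta_T\in A_f)\to1,\qquad \mathbb P_0\big(\exists t\le T:\operatorname{dist}(\theta_t,A_f)\le\tfrac12\big)\to0 .$$

The proof is in Section A.5. Each parameter waits at an unstable point with almost no noise until a rare sample pushes it, and the instability then records that sample.

## 5 An Unconditional Bound for Deep Residual Networks

In this section, we give a class of networks for which no assumption on the trajectory is needed.

**Definition 4 (Residual network).** There are $D$ layers of width $m$, and $M=Dm$ neurons in total. Neuron $j=(l,i)$ lies in layer $l_j=l$. It has a trainable vector $w_j\in\mathbb R^d$, a fixed sign $b_j$, and the fixed bias $c_j=1+(2l-2+i/m)/(2D)$. Its outgoing vector $a_j$ is either fixed with norm at most one, or tied to $\pm w_j$. With $h_0=x$ and $0\le\gamma\le1/\log d$, define
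$$q_j=w_j^\top h_{l_j-1}-c_j,\qquad h_l=h_{l-1}+\frac\gamma M\sum_{j:\,l_j=l}a_j\sigma(q_j),\qquad N_\theta(x)=\frac1M\sum_jb_j\sigma(q_j).$$
The activation is the smoothed ReLU6,
$$\sigma(t)=\beta^{-1}\big[\log(1+e^{\beta t})-\log(1+e^{\beta(t-6)})\big].$$
The vectors $\theta=(w_j)_j$ of all layers are trained together on the loss
$$\tfrac12(N_\theta(x)-y)^2+\tfrac\mu4\sum_j(\|w_j\|^2-1)^2 .$$

The penalty controls only the lengths of the weights. Their directions are free and may all coincide. Distinct biases keep the bends of different neurons apart even in that case, which gives the following lemma.

**Lemma 4.** *Fix $c$, let $(dM)^2\le\beta,\mu\le d^c$, and let $\nu$ be uniform on $\{\pm1\}$. There is $C_0=C_0(c)$ such that, for large $d$, every point of*
$$\Omega=\big\{\theta:\ \big|\|w_j\|-1\big|\le1/(dM)\text{ for all }j\big\}$$
*is $d^{C_0}$-regular.*

The penalty keeps SGD in $\Omega$, so **Theorem 1** applies.

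**Theorem 3.** *For every $c$ there is $C$ such that the following holds for large $d$. Let $(dM)^2\le\beta,\mu\le d^c$ and $\eta\le d^{-C}$. Run plain SGD on the network of **Definition 4**, starting from any unit vectors $w_j$. For every finite family of Boolean targets and every $T\ge1$,*
$$\operatorname{avg}_f\mathbb P_f\Big(\exists t\le T:\ \big|\mathbb E_x[f(x)N_{\theta_t}(x)]\big|\ge d^{-c}\Big)\le T\,d^C\big(\kappa^2+e^{-d}\big).$$

The proof is in Section A.7. To reach correlation $d^{-c}$ with constant probability, SGD therefore needs $\binom dk d^{-O(1)}$ steps for $k$-sparse parities, where the $O(1)$ does not depend on $k$. It needs $e^{\Omega(d)}$ steps for periodic targets. The labels are noiseless, and Gaussian elimination learns the parities from $O(d)$ samples, so the obstacle lies in the algorithm.

## 6 Conclusions

SQ lower bounds are often used to predict when SGD fails. We prove that this prediction is correct for small-step SGD on analytic models whose gradient noise stays non-degenerate on random labels (see **Theorem 1**), and that it can be wrong otherwise (see **Theorem 2**). For a class of residual networks of polynomial width and depth, the resulting bound is unconditional (see **Theorem 3**).

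Several problems remain open. Our step sizes are far smaller than practical ones, and we have not optimized the exponent 25. The blocks need continuous reference inputs, so the hypercube is not covered. Finally, **Theorem 3** uses fixed biases and a norm penalty. For fully trained networks without a penalty our bound remains conditional, since neurons may die or merge.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $\theta^\circ\in\Omega$ be within $6r$ of $\theta$, and use its extension from (C1). Then
$$\|R\|\le L^9\|\psi\|,\qquad \|DR\|\le\epsilon:=2L^9\|\psi\|\le4\sqrt\eta .$$
In particular, all points below lie in the domain of the extension.

(a) For $x\in B$, Taylor's formula gives $\phi(\theta+\psi,x+R,y)-\phi(\theta,x,y)=JR+e$, where
$$\|e\|\le L\|\psi\|+\tfrac L2\|R\|^2\le L\|\psi\|(1+L^{18}\rho)\le2L\|\psi\|.$$
Hence $\psi^+=(I-G)\psi-\eta e$ with $G=\eta L^8\omega JJ^\top$. For $x\notin B$, this holds with $G=0$ and $e=0$. Since $0\preceq G\preceq I$, we get the first claim, and also
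$$\|\psi^+\|^2\le\|\psi\|^2-\bar\psi^\top G\psi+5\eta L\|\psi\|^2 .$$
The matrix $JJ^\top$ is $2L^2$-Lipschitz in $\theta$. So (C2) gives
$$\mathbb E_0G\succeq\eta L^8(L^{-1}-12L^2r)I\succeq\tfrac12\eta L^7I,$$
and the second claim follows.

(b) The map $R$ is smooth and $\frac12$-Lipschitz, so $\mathbf{Id}+R$ is a diffeomorphism with positive Jacobian determinant. It fixes every point outside $B$, so it maps $B$ onto $B$. The stated identity is the change-of-variables formula for the Gaussian density, applied for each $y$.

(c) The function $\psi\mapsto\mathbb E_0\lambda$ is entire. By (b) it equals one for small real $\psi$, so it equals one everywhere.

The exponent in $\lambda$ has modulus at most $(4\sqrt d+1)\epsilon\le L\epsilon$, and the eigenvalues of $DR$ have modulus at most $\epsilon$. Therefore
$$|\lambda-1|\le e^{L\epsilon}(1+\epsilon)^d-1\le e^{2L\epsilon}-1\le4L\epsilon=8L^{10}\|\psi\|.$$
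Finally, $\mathbb E_0|\lambda|^2=1+\mathbb E_0|\lambda-1|^2$. ∎

### A.2 Proof of Lemma 2

The run stays within $6r$ of one point of $\Omega$, whose extension we use at every step. Since $(1+2\eta L)^n\le2$, induction with **Lemma 1**(a) gives $\|\psi_t\|\le2\|v\|$. Thus **Lemma 1** applies throughout. The chain $\theta_t$ does not depend on $v$, so $\psi_t$ and $\Lambda$ are holomorphic in $v$. Each factor of $\Lambda$ has modulus at most $2$.

Reveal the samples one at a time, taking the shared samples first and then each branch in order. **Lemma 1**(c) gives $\mathbb E_0\Lambda=1$ and
$$\mathbb E_0|\Lambda|^2\le\big(1+256L^{20}\|v\|^2\big)^{2n}\le\exp\big(512L^{-3}\|v\|^2/\rho^2\big)\le1+\|v\|^2/\rho^2 .$$
Since $n\ge L^{-5}/(2\eta)$, **Lemma 1**(a) gives
$$\mathbb E_0\|\psi_n\|^2\le e^{-L^2/8}\|v\|^2\le e^{-6L}\|v\|^2 .$$
The Cauchy–Schwarz inequality now gives the bound on $\mathbb E_0[|\Lambda|\|\psi_n\|]$.

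Let $v$ be real. The blocks preserve $B$, so $\theta_t+\psi_t$ is the truncated chain driven by the samples $(x_t+R_t(x_t),y_t)$. Integrate out the samples in reverse order using **Lemma 1**(b). This shows that, under the weight $\Lambda$, the moved samples are independent with law $p_0$. ∎

### A.3 Proof of Lemma 3

Fix $\theta$ within $3r$ of $\Omega$. Let $\Gamma^2$ be the variance of $V(\theta_{n+1})$ for the reference chain started at $\theta$. The sums defining $K_0QV$ and $QK_0V$ agree except for their end terms, so
$$K_0QV(\theta)-QK_0V(\theta)=\frac{K_0^{n+1}[V^2](\theta)-(K_0^{n+1}V(\theta))^2}{n+1}=\frac{\Gamma^2}{n+1}.\tag{4}$$

First, we approximate $QV$ by a holomorphic function. By the law of total variance, there is a point $\theta^*$ within $\eta L$ of $\theta$ such that $V(\theta_n)$ has variance at most $\Gamma^2$ for the chain started at $\theta^*$. Let $\bar V$ be its mean.

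Take a run from $\theta^*$ forked at a uniform time, and put
$$X=V(\theta_n)V(\hat\theta_n),\qquad H(v)=\mathbb E_0[X\Lambda(v)].$$
We have $\|X-\bar V^2\|_{L^2}\le2\Gamma$. By **Lemma 2**, $H$ is holomorphic on $\|v\|<\rho$ and
$$|H(v)-H(0)|=\big|\mathbb E_0[(X-\bar V^2)(\Lambda-1)]\big|\le2\Gamma .\tag{5}$$
For real $v$, the same lemma gives $QV(\theta^*+v)=\mathbb E_0[V(\theta_n+\psi_n)V(\hat\theta_n+\hat\psi_n)\Lambda]$. If also $\|v\|\le2\eta L$, then
$$|QV(\theta^*+v)-H(v)|\le2\eta^{-1}e^{-2L}\|v\|\le4Le^{-2L}.\tag{6}$$

Next, we turn one step into queries. Let $\xi\in\mathbb C^P$ have independent coordinates, each uniform on the circle of radius $\rho/(2\sqrt P)$. Define
$$\mathcal C(\xi,w)=\prod_{i=1}^P(1-w_i/\xi_i)^{-1},\qquad \Delta_f(\theta)^2=\mathbb E_\xi\big|(\mathbb E_f-\mathbb E_0)\,\mathcal C(\xi,-\eta\tilde\phi(\theta,z))\big|^2 .$$
If $a=\sum_i|w_i/\xi_i|\le\frac12$, then $|\mathcal C-1|\le(1-a)^{-1}-1\le2a$. For $\|w\|\le\eta L$ we have $a\le2P\eta L/\rho\le2\sqrt\eta L^{11}\le\frac12$, so
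$$|\mathcal C(\xi,w)-1|\le4\sqrt\eta\,L^{11}.\tag{7}$$

Let $\tilde H(w)=H(\theta-\theta^*+w)-H(0)$. Since $\eta L<\rho/2$, it is holomorphic near the closed polydisc bounded by these circles. Cauchy's formula reads $\tilde H(w)=\mathbb E_\xi[\tilde H(\xi)\mathcal C(\xi,w)]$. We apply it with $w=-\eta\tilde\phi(\theta,z)$. Together with (5) and (6), it gives
$$|(K_f-K_0)QV(\theta)|\le2\Gamma\Delta_f(\theta)+8Le^{-2L}\le\frac{\Gamma^2}{n+1}+(n+1)\Delta_f(\theta)^2+e^{-L}.$$
By (4), this proves (2) with $e_f=(n+1)\Delta_f^2+e^{-L}$. This function is continuous and does not depend on $V$.

Finally, we prove (3). The formula for $\Delta_f(\theta)$ and the bound (7) remain valid for complex $\theta$ within $1/L$ of $\theta^\circ$. Applying **Definition 1** to the real and imaginary parts of $\mathcal C-1$ gives
$$\operatorname{avg}_f\Delta_f(\theta)^2\le32\eta L^{22}\kappa^2 .$$

Let $\zeta\in\mathbb C^P$ have independent coordinates, each uniform on the circle of radius $1/(2L\sqrt P)$. If $\|\theta-\theta^\circ\|\le3r$, then $\sum_i|\theta_i-\theta_i^\circ|/|\zeta_i|\le6PLr\le\frac12$, so $|\mathcal C(\zeta,\theta-\theta^\circ)|\le2$. The expression inside the modulus in $\Delta_f^2$ is holomorphic in $\theta$. Cauchy's formula and Jensen's inequality therefore give
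$$\sup_{\|\theta-\theta^\circ\|\le3r}\Delta_f(\theta)^2\le4\,\mathbb E_\zeta\Delta_f(\theta^\circ+\zeta)^2 .$$
Averaging over $f$ and using $(n+1)\eta\le L^{-5}$ proves (3). ∎

### A.4 Proof of Theorem 1

We may assume $\theta_0\in\Omega$, since otherwise the bound is trivial. We first treat the truncated chain for a fixed $f$.

Let $s(\theta)=1$ if $\theta\in A_f$ or $\operatorname{dist}(\theta,\Omega)>3r$, and let $s(\theta)=\min(1,2e_f(\theta))$ otherwise. Define
$$\chi(\theta)=\sup_{\theta'}\ s(\theta')\min\big(1,(2-\|\theta-\theta'\|/r)_+\big).$$
This function is $r^{-1}$-Lipschitz. It is at least the supremum of $s$ within distance $r$, and at most the supremum of $s$ within distance $2r$. Let
$$V_0=1,\qquad V_{k+1}=(1-\chi)K_0V_k .$$
Thus $V_k(\theta)=\mathbb E_0\prod_{t<k}(1-\chi(\theta_t))$ for the chain started at $\theta$.

First, we show by induction that every $V_k$ is $\eta^{-1}$-Lipschitz. It suffices to bound the pointwise Lipschitz constant at each $\theta$. If $\operatorname{dist}(\theta,\Omega)>3r$ and $k\ge1$, then $V_k$ vanishes near $\theta$. Otherwise let $j=\min(k,n)$ and write
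$$V_k(\theta)=\mathbb E_0\Big[V_{k-j}(\theta_j)\prod_{t<j}(1-\chi(\theta_t))\Big].$$
By **Lemma 2**, $V_k(\theta+v)$ is the same expression with $\theta_t+\psi_t$ in place of $\theta_t$ and with the weight $\Lambda$. We change the weight, the product and the terminal factor in turn. The terminal factor is constant unless $j=n$. For small real $v$, this gives
$$|V_k(\theta+v)-V_k(\theta)|\le\Big(\frac1\rho+\frac{2n}r+\frac{e^{-2L}}\eta\Big)\|v\|\le\frac{\|v\|}\eta .$$

Next, we construct a submartingale under $\mathbb P_f$. If $\theta$ is within $4r$ of $\Omega$, both branches of a forked run end within $r$ of $\theta$, where $\chi\ge s(\theta)$. Hence
$$QV_{k+1}(\theta)\le(1-s(\theta))\,QK_0V_k(\theta).\tag{8}$$
Suppose also that $QV_{k+1}(\theta)\ge\frac12$. Then (8) gives $s(\theta)<1$ and $QK_0V_k(\theta)\ge\frac12$. In particular, $\theta\notin A_f$, $\theta$ is within $3r$ of $\Omega$, and $s(\theta)=2e_f(\theta)$. By **Lemma 3** and (8),
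$$K_fQV_k(\theta)\ge QK_0V_k(\theta)-\tfrac12s(\theta)\ge(1-s(\theta))\,QK_0V_k(\theta)\ge QV_{k+1}(\theta).$$

Let $Z_t=QV_{T+1-t}(\theta_t)\in[0,1]$ for $t\le T$, and let $\tau$ be the first time that $Z_t<\frac12$. By induction, $\theta_t$ is within $3r$ of $\Omega$ and outside $A_f$ for $t<\tau$, and the next iterate is within $4r$ of $\Omega$. So $Z_{t\wedge\tau}$ is a submartingale, and Markov's inequality gives
$$\mathbb P_f(\exists t\le T:\theta_t\in A_f)\le\mathbb P_f(\tau\le T)\le2(1-Z_0).$$
Since $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$,
$$1-Z_0\le2\big(1-K_0^nV_{T+1}(\theta_0)\big)=2\,\mathbb E_0\Big[1-\prod_{t=0}^T(1-\chi(\theta_{t+n}))\Big].$$

Let $\mathcal E_f$ be the event on the right side of the theorem, and note that $3r\le L^{-3}$. Outside $\mathcal E_f$, each $\theta_t$ with $t\le T$ lies in $\Omega$, is more than $3r$ from $A_f$, and is within $r$ of $\theta_{t+n}$. Therefore
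$$\chi(\theta_{t+n})\le2\sup_{\|\theta-\theta_t\|\le3r}e_f(\theta).$$
The law of $\theta_t$ under $\mathbb P_0$ does not depend on $f$. We may thus average over $f$ using (3), and obtain
$$\operatorname{avg}_f\mathbb P_f(\exists t\le T:\theta_t\in A_f)\le4\operatorname{avg}_f\mathbb P_0(\mathcal E_f)+8(T+1)\big(128L^{17}\kappa^2+e^{-L}\big).$$

Under each law, the original and truncated chains agree up to time $T$ except with probability $Te^{-d}$. Removing the truncation on both sides adds $5Te^{-d}$. The theorem follows from $T+1\le2T$, $2048\le L^2$ and $L\ge d$. ∎

### A.5 Proof of Theorem 2

Let $k=\lfloor d/2\rfloor$. For a sample, write $v_0=y$ and $v_j=x_{k+j}$ for $1\le j\le k$. The targets are $f_S=\prod_{j\in S}\operatorname{sign}v_j$ for $S\subset\{1,\dots,k\}$. They are orthonormal, so $\kappa^2\le2^{-k}$.

Choose $\tau$ with $\mathbb P(x_1>\tau)=p:=\eta/d^2$, so that $\tau=O(\sqrt{\log d})$. For $1\le i\le k$, define the gate $G_i=1/(1+e^{-d^7(x_i-\tau)})$. The parameters $\theta_{ij}$, with $1\le i\le k$ and $0\le j\le k$, start at zero. The loss is $\sum_{i,j}(\cos\theta_{ij}-\theta_{ij}G_iv_j)$, so the update is
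$$\theta_{ij}\leftarrow\theta_{ij}+\eta\sin\theta_{ij}+\eta G_iv_j .$$
The gates are holomorphic and bounded by one for $|\operatorname{Im}x_i|\le d^{-7}$. By Cauchy's estimates, (C1) holds everywhere with a fixed power of $d$ that does not depend on $\tau$.

Say that gate $i$ *fires* when $x_i>\tau$, and let $n_1=\lceil\sqrt d/\eta\rceil$. The following events depend only on the inputs, and hold together with probability $1-o(1)$.

1. Every input lies in $B$ and has $|x_i-\tau|>d^{-3}$ for all $i\le k$. The Gaussian density near $\tau$ is $O(\tau p)$, so this fails with probability $O(kT\tau pd^{-3})+Te^{-d}=o(1)$.
2. Each gate fires between $1$ and $2d$ times, and no two gates fire together. This follows from Chernoff's bound with $Tp\sim d$, and from $Tk^2p^2=o(1)$.
3. No gate fires in the $n_1$ steps after its first firing, or in the last $n_1$ steps. This fails with probability at most $2kn_1p=o(1)$.
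4. At each first firing, all $|v_j|\ge d^{-3}$. This fails with probability $O(k^2d^{-3})$.

Assume these events, and fix $i,j$. When gate $i$ does not fire, $|\eta G_iv_j|\le e^{-d^4}$. So before its first firing, $|\theta_{ij}|\le Te^{\eta T-d^4}\le e^{-d^4/2}$.

The first firing gives $\theta_{ij}$ the sign of $v_j$ and a modulus of at least $\eta d^{-3}/2$. The modulus then grows by a factor of at least $1+\eta/3$ per step until it reaches $2$, which takes fewer than $n_1$ steps. From then on, the sine term does not increase the distance to the nearer of $\pm\pi$, and the gate terms total $o(1)$.

Consequently, whenever $|\theta_{ij}|\ge\frac12$, its sign is that of $v_j$ at the first firing of gate $i$. At time $T$, all $|\theta_{ij}|\ge1$. Define
$$A_{f_S}=\Big\{\theta:\ |\theta_{ij}|\ge1\text{ for all }i,j,\quad \operatorname{sign}\theta_{i0}=\prod_{j\in S}\operatorname{sign}\theta_{ij}\text{ for all }i\Big\}.$$
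Under $p_{f_S}$, the final iterate lies in this set. Under $p_0$, coming within $\frac12$ of it requires $k$ independent uniform labels to agree with $f_S$, which has probability $2^{-k}$. ∎

### A.6 Proof of Lemma 4

Asymptotic notation refers to $d\to\infty$ with $c$ fixed, and is uniform in all other quantities. On the real line, $0\le\sigma\le6$ and $0\le\sigma'\le1$. When all $\|w_k\|\le2$, each residual branch has size and Lipschitz constant $O(\gamma/D)$. Hence, as functions of $x$,
$$\sup\|h_l-h_{l'}\|+\operatorname{Lip}(h_l-h_{l'})=O(\gamma|l-l'|/D).\tag{9}$$

Let a dot denote the derivative in a real parameter direction $\psi=(\psi_k)_k$ with $\max_k\|\psi_k\|=1$. Then $\|\dot a_k\|\le1$, $\dot h_0=0$, and
$$\begin{gathered}\dot q_k=\psi_k^\top h_{l_k-1}+w_k^\top\dot h_{l_k-1},\qquad \dot N=\frac1M\sum_kb_k\sigma'(q_k)\dot q_k,\\ \dot h_l=\dot h_{l-1}+\frac\gamma M\sum_{k:\,l_k=l}\big[a_k\sigma'(q_k)\dot q_k+\dot a_k\sigma(q_k)\big].\end{gathered}\tag{10}$$
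The discrete Grönwall inequality gives
$$\|\dot h_l\|=O(\gamma)\Big(1+\frac1M\sum_k|\psi_k^\top x|\Big),\qquad |\dot q_k|+|\dot N|=O(1+\|x\|).\tag{11}$$

**Condition (C1).** On the strip $|\operatorname{Im}t|\le1/\beta$, $\sigma$ is holomorphic with $|\sigma'|\le2$ and $|\sigma|\le8$. Perturb $\theta\in\Omega$ and $x\in B$ by complex vectors of norm at most $\epsilon=1/(d\beta)$. As long as the $q_k$ stay in the strip, the change $\epsilon_l$ in $h_l$ satisfies
$$\epsilon_l\le\epsilon_{l-1}+O(\gamma/D)(\epsilon_{l-1}+\sqrt d\,\epsilon).$$
By induction over layers, every $h_l$ and $q_k$ changes by $O(\sqrt d\,\epsilon)=o(1/\beta)$, so the $q_k$ do stay in the strip. The loss is thus holomorphic and $O(\mu M)$ on this neighborhood. Cauchy's estimates bound its first three derivatives by $d^{O(1)}$ on the neighborhood of half the radius.

**Condition (C2).** The penalty does not depend on $x$, so $J^\top\psi=\nabla_x(N\dot N)-y\nabla_x\dot N$. Averaging over $y$ gives $\mathbb E_y\|J^\top\psi\|^2\ge\|\nabla_x\dot N\|^2$. Since $\|\psi\|^2\le M$, it suffices to prove
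$$\mathbb E\big[1_{B_0}\|\nabla_x\dot N\|^2\big]\ge1 .\tag{12}$$
We do so by showing that $\dot N$ changes sharply across the bend of one neuron.

Choose $j$ with $\|\psi_j\|=1$, let $u=w_j/\|w_j\|$, and write $x=x_\perp+tu$ with $x_\perp\perp u$. By (9), $q_j$ has slope $1+o(1)$ in $t$. It has a unique zero $t^*(x_\perp)=c_j+o(1)$. Let $x^*=x_\perp+t^*u$ and $\delta=1/(dM^2)$. We claim that the following hold together with probability at least $0.1$ over $x_\perp$:

1. $\|x_\perp\|\le\frac32\sqrt d$;
2. $|\dot q_j(x^*)|\ge\frac12$;
3. $\operatorname{dist}(q_k(x^*),\{0,6\})\ge\delta$ for every $k\ne j$.

The first event has probability $1-o(1)$.

For the second, (9)–(11) show that $\dot q_j(x^*)$ differs from $\psi_j^\top x_\perp+c_j\psi_j^\top u$ by $o(1)$ in $L^1$. The latter is Gaussian, and its absolute mean plus its standard deviation is at least one. So its modulus is at least one with probability at least $\mathbb P(\mathcal N(0,1)\ge1)>0.15$.

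For the third, fix $k\ne j$ and $c'\in\{c_k,c_k+6\}$. We bound the probability that $w_k^\top h_{l_k-1}(x^*)$ is within $\delta$ of $c'$. Let $G=|c_j-c_k|\le1$. The choice of biases gives
$$G\ge\frac1{2M},\qquad G\ge\frac{|l_j-l_k|}{2D},\qquad |c'\pm c_j|\ge G .$$
Write $w_k=\alpha w_j+\alpha'e$, where $e\perp u$ is a unit vector and $\alpha'\ge0$. Let $E=h_{l_k-1}-h_{l_j-1}$. By (9), $E$ has size and Lipschitz constant $O(\gamma G)$. Since $q_j(x^*)=0$,
$$w_k^\top h_{l_k-1}(x^*)=\alpha c_j+\alpha'e^\top h_{l_j-1}(x^*)+w_k^\top E(x^*).\tag{13}$$
There are two cases.

- Suppose $\alpha'\ge G(\log d)^{-3/4}$. Move $x_\perp$ along $e$ at unit speed. By (9) and implicit differentiation, $x^*$ has velocity $e+O(\gamma)$. So (13) has derivative $\alpha'(1+O(\gamma))+O(\gamma G)\ge\alpha'/2$. Conditioning on the other coordinates of $x_\perp$, the probability is at most $4\delta/\alpha'=O(\delta M\log d)$.
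- Suppose $\alpha'<G(\log d)^{-3/4}$. Since $\theta\in\Omega$, we have $|\alpha|=1+o(G)$. So (13) equals $\pm c_j+\alpha'e^\top x_\perp+o(G)$. As $\delta=o(G)$, the event requires $|e^\top x_\perp|\ge\frac12(\log d)^{3/4}$. Its probability is smaller than any inverse power of $d$.

A union bound over the at most $2M$ pairs $(k,c')$ shows that the third event has probability $1-o(1)$. This proves the claim.

Now fix $x_\perp$ in all three events, and consider the segment between $x_\pm=x^*\pm\frac\delta4u$. It lies in $B_0$. Along it, every $h_l$ and $\sigma(q_k)$ changes by $O(\delta)$, and each $q_k$ with $k\ne j$ stays at least $\delta/2$ from $\{0,6\}$. Since $\beta\delta\ge d$, the following hold up to an error $O(e^{-d/8})$: each $\sigma'(q_k)$ with $k\ne j$ is constant on the segment, and $\sigma'(q_j)$ equals $0$ at $x_-$ and $1$ at $x_+$.

Write $[F]=F(x_+)-F(x_-)$ and $\Theta=[\sigma'(q_j)\dot q_j]$. By (10) and (11), for $k\ne j$,
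$$\big|[\sigma'(q_k)\dot q_k]\big|\le O(\delta)+2\big\|[\dot h_{l_k-1}]\big\| .$$
It follows that
$$\big\|[\dot h_l]\big\|\le\big(1+O(\gamma/D)\big)\big\|[\dot h_{l-1}]\big\|+O(\gamma\delta/D)+1_{\{l=l_j\}}\,2\gamma|\Theta|/M .$$
Thus $\|[\dot h_l]\|=O(\delta+\gamma|\Theta|/M)$ for all $l$.

For $l<l_j$, the same recursion shows that $\dot h_l$ changes by $O(\delta)$ between any two points of the segment. Hence $\Theta=\dot q_j(x^*)+O(\delta)$, and $|\Theta|\ge\frac13$. Since $\delta=o(1/M)$ and $\gamma=o(1)$,
$$\big|[\dot N]\big|\ge\frac{|\Theta|}M-O\Big(\delta+\frac{\gamma|\Theta|}M\Big)\ge\frac1{4M}.$$

By the Cauchy–Schwarz inequality, the integral of $\|\nabla_x\dot N\|^2$ over the segment is at least $(4M)^{-2}/(\delta/2)=d/8$. On the segment $|t|\le3$, so the Gaussian density of $t$ is bounded below. Integrating over $x_\perp$ shows that the left side of (12) is at least a constant times $d$. This proves (12) for large $d$. ∎

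### A.7 Proof of Theorem 3

Take $\Omega$ from **Lemma 4**. Regularity is preserved when $L$ increases, so we may take $L$ to be a fixed power of $d$ with $L\ge\max(d^{C_0},P,d^{c+1},100)$. Choose $C$ so that $d^{-C}\le L^{-25}$.

First, we show that SGD stays in $\Omega$ while the inputs lie in $B$. Since $|N-y|\le7$, (11) bounds the gradient of the square loss in each $w_j$ by $O(\sqrt d)\le d$. The penalty step multiplies $\|w_j\|-1$ by
$$1-\eta\mu\|w_j\|(\|w_j\|+1)\in[0,1-\eta\mu].$$
So after a full step from $\Omega$,
$$\big|\|w_j\|-1\big|\le\frac{1-\eta\mu}{dM}+\eta d\le\frac1{dM},$$
where we used $\mu\ge d^2M$. The reference run therefore leaves $\Omega$ by time $T$ with probability at most $Te^{-d}$.

Next, let $A_f=\{\theta:|\mathbb E_x[fN_\theta]|\ge d^{-c}\}$. By (11), the correlation is $O(\sqrt d)$-Lipschitz in $\theta$ near $\Omega$. So any $\theta\in\Omega$ within $L^{-3}$ of $A_f$ has $|\mathbb E_x[fN_\theta]|\ge d^{-c}/2$. Apply **Definition 1** to the query $yN_\theta(x)/6$. For each fixed $\theta$, this inequality holds for at most a fraction $144d^{2c}\kappa^2$ of the targets.

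The reference run does not depend on $f$. A union bound over $t$ and **Theorem 1** bound the probability in the theorem by
$$4Te^{-d}+576(T+1)d^{2c}\kappa^2+T\big(L^{19}\kappa^2+21e^{-d}\big)\le T\,d^C\big(\kappa^2+e^{-d}\big).\qquad∎$$

### A.8 The Two Examples in Section 3

For a Boolean target, $\mathbb E_fu-\mathbb E_0u=\langle f,\bar u\rangle$, where $\bar u=\frac12(u(\cdot,1)-u(\cdot,-1))$ has $L^2$ norm at most one. This gives the operator norm bound on $\kappa^2$. Parities are orthonormal, which proves the first example.

For the second, the Hilbert–Schmidt norm gives $\kappa^4\le\operatorname{avg}_{f,f'}\langle f,f'\rangle^2$. By Hoeffding's inequality, all but a fraction $2e^{-d/8}$ of the pairs $w,w'$ have $|w^\top w'|\le d/2$. For these pairs and positive integers $a,b$,
$$\big|\mathbb E[\sin(aw^\top x)\sin(bw'^\top x)]\big|\le e^{-(a^2+b^2-ab)d/2}\le e^{-(a^2+b^2)d/4}.$$
The expansion $\operatorname{sign}\sin t=\frac4\pi\sum_{a\text{ odd}}\sin(at)/a$ then gives $|\langle f,f'\rangle|=O(e^{-d/2})$. Hence $\kappa^4=O(e^{-d/8})$. ∎
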